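# Provable Training Data Identification When the Trainer Chooses the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods can name the training examples of a model while bounding the false identification rate (FIR). However, their guarantees treat the candidates left out of training as a random sample, whereas trainers read their data before deciding what to keep. In this work, we ask what can still be proved when such a curator decides membership. We propose Curation-Robust Identification (**CRI**), which controls the FIR in finite samples for every curator and every learner. Asymptotically, CRI returns the longest list that any valid score-based method can deliver reliably, and one entropy inequality determines this limit. We also show that curation makes $n$ calibration samples worth only $\log_2 n$, even under perfect memorization. For a class of curators that includes filtering, greedy deduplication and active selection, the plain Benjamini–Hochberg (BH) procedure remains valid, but scaling it by an estimated member proportion does not. Under a divisibility condition, BH has no uniform improvement in this class.

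## 1 Introduction

A copyright claim or a contamination audit needs a list of items that a model was trained on, together with a bound on how much of the list is wrong. Liu et al. (2025) formulate this task as FIR control. Their method, PTDI, compares $m$ candidates with $n$ unseen calibration samples, rescales the resulting p-values by an estimated non-member proportion, and applies BH.

This approach, like later audits (Cooper et al., 2026; Niu et al., 2026), needs the non-member candidates to be exchangeable with the calibration samples. An auditor can make the *candidates* exchangeable with them by withholding a random part of a collection. But the trainer decides which candidates become non-members, usually by reading them. The rejected items are then a biased sample, and they may have influenced which other items were kept. This motivates our question: *which identifications remain provable when the trainer chooses the data?*

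The answer comes from counting. A curator that keeps a fraction $\pi$ of the candidates has about $e^{mh(\pi)}$ training sets to choose from, where $h$ is the binary entropy. For a fixed choice, the non-member p-values follow a sub-density $\nu$ of mass $1-\pi$ with probability about $\exp\{-m\int\nu\log(\nu/(1-\pi))\}$. This suggests that the curator can produce $\nu$ when
$$\int_0^1\nu\log\nu+\pi\log\pi\le 0 .$$
We prove that this is the exact boundary and solve the identification problem that it defines.

Our contributions are the following:

1. We propose CRI and prove finite-sample FIR control under arbitrary curation (Theorem 3.2). In contrast, a simple filter can drive the FIR of PTDI arbitrarily close to one (Proposition 3.1).
2. We determine the largest reliably attainable list size and show that CRI attains it (Theorem 4.1). Under perfect memorization, we find the optimal power with its sharp constant (Theorem 4.4).
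3. We give a condition on the curator under which plain BH is valid, and prove that BH is then admissible (Theorems 5.1 and 5.2).

## 2 Background

**Training data identification.** Let $X_1,\dots,X_n$ be the calibration samples and $X_{n+1},\dots,X_{n+m}$ the candidates. Write $M_j=1$ if candidate $j$ was used to train the model $\theta$, and $M_j=0$ otherwise. The auditor computes scores $T_i=T(X_i;\theta)$, where low values suggest membership. A *procedure* maps these scores and independent randomness to a set $\mathcal S\subseteq[m]$. With $0/0=0$, define
$$\mathrm{FIP}=\frac{\sum_{j\in\mathcal S}(1-M_j)}{|\mathcal S|},\qquad \mathrm{FIR}=\mathbb E[\mathrm{FIP}],\qquad \mathrm{Power}=\mathbb E\left[\frac{\sum_{j\in\mathcal S}M_j}{\sum_jM_j}\right].$$
The target level is $\alpha\in(0,1)$. Logarithms are natural unless a base is shown.

**Conformal selection.** The conformal p-values are
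$$p_j=\frac{1+\#\{i\le n:T_i\le T_{n+j}\}}{n+1}.$$
BH (Benjamini & Hochberg, 1995) finds the largest $k\ge0$ with $\#\{j:p_j\le\alpha k/m\}\ge k$ and selects those $k$ candidates. PTDI first multiplies all p-values by the Jackknife-corrected Beta boundary (JKBB) estimate of their density at $1$. This estimate is $(\gamma\hat f_s-\hat f_{\gamma s})/(\gamma-1)$, where $\hat f_s=m^{-1}\sum_j(1+1/s)p_j^{1/s}$, the bandwidth is $s$, and $\gamma>1$.

## 3 Our proposed method

### 3.1 Problem formulation

A *pipeline* produces the labels and scores as follows.

- The items $X_1,\dots,X_{n+m}$ are i.i.d. An independent seed $\omega$ contains all other data and all training randomness.
- A *curator* reads the candidates and $\omega$. Its *decision* is a member set $A\subseteq[m]$ and a message $\ell\in[L]$. Thus $M_j=\mathbf 1\{j\in A\}$.
- A *learner* computes $\theta$ from $A$, the members $(X_{n+j})_{j\in A}$, $\ell$ and $\omega$.

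These maps are measurable and otherwise arbitrary. For each $\theta$, the score of a fresh item is assumed to have a continuous distribution function $F_\theta$.

The message represents any further choice that depends on non-members, such as a checkpoint or a training order. The pipeline has *budget* $c\ge0$ if $L\le e^{cm}$. The main case is $c=0$, where the curator only chooses a subset. A procedure is **$c$-robust** if $\mathrm{FIR}\le\alpha$ for every pipeline with budget $c$.

The simplest curator is a *filter*, which decides on each item from that item alone and sends no message. A filter already defeats p-value scaling.

**Proposition 3.1.** *Fix $\varepsilon\in(0,1)$ and let $n,m\to\infty$. Suppose the JKBB bandwidth tends to zero in probability, and $\gamma$ is chosen from a fixed finite subset of $(1,\infty)$. There is a filter pipeline under which the FIR of PTDI tends to $1-\varepsilon$.*

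In this example, the trainer keeps the hardest $\varepsilon$-fraction of the items and learns them until they look ordinary. The pipeline satisfies the i.i.d. hypothesis stated in the main theorem of Liu et al. It violates the exchangeability of non-members that their proof also uses.

### 3.2 Curation-Robust Identification

Fix an integer $2\le B\le n+1$ and place candidate $j$ in bin $b(j)=\lceil Bp_j\rceil$. Let $k_b$ be the fraction of candidates in bin $b$, and let $V_b$ be the unknown number of non-members there. Section 3.3 constructs a confidence set $\mathcal C$ for $V/m$. CRI assigns each bin an inclusion weight that is safe for every histogram in $\mathcal C$.

**Algorithm 1: Curation-Robust Identification (CRI)**

*Require:* the scores, level $\alpha$, budget $c$, number of bins $B$.

1. Compute $p_j$ and $k_b$, and set $\delta=\alpha/(2B)$.
2. Form $\mathcal C$ as in (2).
3. Choose $w\in[0,1]^B$ to maximize $R=m\sum_bw_bk_b$ subject to
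$$\sum_bw_bx_b\le(\alpha-2\delta)\sum_bw_bk_b\quad\text{for all }x\in\mathcal C.\tag{1}$$
4. If $R<1$, return $\varnothing$. Otherwise return a random set of exactly $\lfloor R\rfloor$ candidates that contains each $j$ with probability $w_{b(j)}\lfloor R\rfloor/R$.

Step 3 is a convex program in $B$ variables. Step 4 is systematic sampling: lay intervals with these probabilities as lengths end to end, and take those hit by a uniformly shifted integer lattice.

### 3.3 Bounding the non-member histogram

Bin $b$ contains $n_b=\lfloor b(n+1)/B\rfloor-\lfloor(b-1)(n+1)/B\rfloor$ of the possible p-values. Let $d_b$ be the $(1-\delta/B)$-quantile of $\mathrm{Beta}(n_b,n+1-n_b)$. With $x_0=1-\sum_{b=1}^Bx_b$, define
$$H_d(x)=\sum_{b=1}^Bx_b\log\frac{x_b}{d_b}+x_0\log x_0,\qquad \eta=\frac{B\log(m+1)+\log(1/\delta)}m,$$
and
$$\mathcal C=\{x:\ 0\le x_b\le k_b\text{ for all }b,\ \ H_d(x)\le c+\eta\}.\tag{2}$$

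**Theorem 3.2.** *For all $n,m\ge1$, $\alpha\in(0,1)$ and $c\ge0$, CRI is $c$-robust.*

All proofs are in Appendix A. We next show that this guarantee costs no more than it must.

## 4 Optimality results

### 4.1 Setup

We evaluate procedures on the mixture model of Liu et al. Under $\Pr_g$, all scores are independent, calibration scores are uniform on $[0,1]$, and candidate scores have density $g$ on $[0,1]$. Thus $g$ is their $f_{\rm test}$. We assume neither smoothness nor monotonicity, and $c$ is fixed.

For $0\le\nu\le g$, put $\pi_\nu=1-\int\nu$ and
$$H(\nu)=\int_0^1\nu\log\nu+\pi_\nu\log\pi_\nu,\qquad \mathcal N=\{\nu:0\le\nu\le g,\ H(\nu)\le c\}.$$
For measurable $w:[0,1]\to[0,1]$, let $\Phi(w)=\sup_{\nu\in\mathcal N}\int w\nu$. Define
$$r^*(\alpha)=\sup\Big\{\int wg:\ \Phi(w)\le\alpha\int wg\Big\},\qquad \alpha_{\rm crit}=\inf_{\int wg>0}\frac{\Phi(w)}{\int wg}.\tag{3}$$
Then $r^*(\alpha)=0$ for $\alpha<\alpha_{\rm crit}$, and $r^*(\alpha)>0$ for $\alpha>\alpha_{\rm crit}$.

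The FIR is an expectation, so a procedure can afford a long, inaccurate list if it often returns nothing (Nie & Wu, 2023). We therefore first study the list sizes that are attained with probability tending to one.

### 4.2 Main results

**CRI attains the exact limit of provable identification.**

**Theorem 4.1.** *Let $g$ be any density on $[0,1]$, and let $m\to\infty$.*

*(i) Suppose $\alpha>\alpha_{\rm crit}$, $B\to\infty$, $B\log B=o(n)$ and $B\log m=o(m)$. For every $r<r^*(\alpha)$, CRI satisfies $\Pr_g(|\mathcal S|\ge rm)\to1$.*

*(ii) For every $\alpha$, every $r>r^*(\alpha)$ and any calibration sizes, every sequence of $c$-robust procedures satisfies $\limsup\Pr_g(|\mathcal S|\ge rm)<1$.*

If $n\to\infty$, the choice $B\approx\sqrt{\min(n,m)}$ meets the conditions of (i). CRI does not know $g$, whereas (ii) also covers procedures designed for a particular $g$.

**The required evidence is governed by a divergence.** Write $\mathrm{KL}(g)=\int g\log g$.

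**Corollary 4.2.** *If $\alpha\,\mathrm{KL}(g)<c+h(\alpha)$, every sequence of $c$-robust procedures has $\limsup_{m\to\infty}\Pr_g(\mathcal S\ne\varnothing)<1$. If $\alpha\,\mathrm{KL}(g)>c+h(\alpha)+(1-\alpha)\log2$, then $\alpha>\alpha_{\rm crit}$.*

For example, suppose half the candidates are members, and membership shifts a standard Gaussian score by $\mu$. Convexity gives $\mathrm{KL}(g)\le\mu^2/4$. An AUC of $0.99$ then gives $\mathrm{KL}(g)\le2.71$, while $h(0.1)/0.1>3.25$. At $\alpha=0.1$, even this score cannot reliably support a nonempty list against all curators.

**The optimal list is not the top of the ranking.** A curator can concentrate its influence on the items that pass a hard cutoff. The optimal rule instead makes inclusion increase with $\log g$. Let $[y]_a^b$ denote $y$ clipped to $[a,b]$.

**Proposition 4.3.** *For each $q\in(\alpha_{\rm crit},1)$, there are $\tau\in(0,1)$ and $\kappa>1$ such that $\nu=\min\{g,[qg]_\tau^{\kappa\tau}\}$ satisfies $\pi_\nu=\tau$ and $H(\nu)=c$. Put*
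$$w=\left[\frac{\log(qg/\tau)}{\log\kappa}\right]_0^1,\qquad\alpha=\frac{\int w\nu}{\int wg}.$$
*Then $w$ attains $r^*(\alpha)$, uniquely up to sets of $g$-measure zero. If $g$ is continuous on $(0,1)$, then $0<w<1$ on an interval.*

**Curation turns $n$ calibration samples into $\log_2n$.** Consider *perfect memorization*. Candidates are members independently with probability $\pi$. Given the labels, scores are independent, uniform on $[-1,0]$ for members and uniform on $[0,1]$ otherwise.

**Theorem 4.4.** *Let $n\to\infty$ with $\log n=o(m)$, and suppose*
$$\frac{\alpha\pi\log n}{c+\log2}\to a\in[2\alpha,\infty).$$
*Under perfect memorization, the supremum of the power over all $c$-robust procedures tends to $\min\{a,1\}$.*

For $c=0$, the optimal power in this regime is $\min\{1,\alpha\pi\log_2n\}+o(1)$. Full power therefore begins at $m/(\alpha\log_2n)$ members. BH, which ignores curation, selects every member once there are $m/(\alpha(n+1))$ of them.

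## 5 Discussion

**Using the structure of the curator to recover power.** The limits above make it valuable to know how the data were chosen. Borrowing a term from Satterthwaite & Sonnenschein (1981), we call a curator *non-bossy* if the following holds for every seed. Whenever one candidate is replaced, and it is left out both before and after the replacement, the decision $(A,\ell)$ does not change.

Induction over the steps shows that the following message-free curators are non-bossy:

- filters;
- sequential rules that judge each item against those already kept, such as greedy deduplication;
- rules that, for a fixed number of rounds, add the item with the best score given those already kept, with ties broken by index. Examples are top-$k$, farthest-point and highest-loss selection.

The order of operations matters. Filtering followed by greedy deduplication is non-bossy. The reverse order need not be, because an item can eliminate its duplicate and then be filtered out.

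**Theorem 5.1.** *For every non-bossy curator and every learner, unscaled BH has $\mathrm{FIR}\le\alpha$.*

The usual bound carries an extra factor equal to the non-member proportion, and adaptive methods work by spending this slack. Under curation the slack disappears.

**Theorem 5.2.** *Suppose $\alpha(n+1)/m$ is an integer. Let $\mathcal S'$ have $\mathrm{FIR}\le\alpha$ for every filter pipeline, and suppose it never returns fewer items than BH. Then $\mathcal S'$ equals the BH set almost surely when the scores are i.i.d. uniform. In particular, if $\mathcal S'$ uses only ranks, it equals BH on every strict ordering of the scores.*

By contrast, BH is uniformly improvable for fixed hypotheses with independent p-values (Solari & Goeman, 2017). The next result quantifies the cost of selecting more than BH does.

**Proposition 5.3.** *Let $g$ be non-increasing with distribution function $G$, and let $t>0$ satisfy $g(t)\ge1$. There is a filter pipeline with score law exactly $\Pr_g$ under which every procedure satisfies*
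$$\mathrm{FIR}\ge\frac t{G(t)}\Pr\nolimits_g\big(|\mathcal S|\ge mG(t)\big)-\frac1{G(t)\sqrt m}.$$

The ratio $t/G(t)$ is the limiting error estimate of unscaled BH at cutoff $t$. It is attained by a pipeline that no amount of score data can rule out.

## 6 Related Work

**Identification with error control.** Liu et al. (2025), Cooper et al. (2026) and Niu et al. (2026) build on conformal outlier testing (Bates et al., 2023). Gao & Roquain (2026) give adaptive procedures with finite-sample control and optimality among plug-in rules. Mary & Roquain (2022) identify the calibration scale $n\approx m/(\alpha k)$ for $k$ detectable signals. All of these assume exchangeable nulls. Jin & Candès (2023) allow a random null set with a fixed score function. In our setting, the score function itself depends on the selection.

**Curation and unreliable membership evidence.** Zhang et al. (2024) question membership inference as proof of training, and Kong et al. (2023) refute individual claims by forging training runs. Mangaokar et al. (2025) flip membership tests with crafted poison. Wahdany et al. (2026) show that data used only to guide curation can leave traces in the model. Even et al. (2026) correct the evaluation of attacks for confounding, given membership labels and stability assumptions. To our knowledge, no earlier work determines what can be identified against an arbitrary curator.

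**Compression and soft covering.** Our union bound over training sets is the sample compression argument of Littlestone & Warmuth (1986). Non-bossiness is a replacement version of stable compression (Bousquet et al., 2020). Bounding false discoveries through a confidence set for the nulls follows Genovese & Wasserman (2006). Our lower bounds use soft covering and the likelihood encoder (Wyner, 1975; Cuff, 2013), with the subsets of the candidates as the codebook.

## 7 Conclusion

We studied training data identification when the trainer selects its data by content. Against arbitrary curators, an entropy inequality determines the longest provable list, and CRI attains it. Against non-bossy curators, plain BH suffices, and generic p-value scaling is unsafe. An audit therefore gains a great deal from establishing that the curation rule is non-bossy.

**Limitations and further work.** This paper reports no experiments. The lower bounds concern auditors who use one score per item, and the pipelines that prove them are artificial. Assumptions on the learner could permit more. We require i.i.d. candidates and calibration samples, with the latter hidden from the trainer. We do not settle attainability at $\alpha=\alpha_{\rm crit}$ in Theorem 4.1, or the range $a<2\alpha$ in Theorem 4.4.

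## References

- Bates, Candès, Lei, Romano, Sesia (2023). Testing for outliers with conformal p-values. *Ann. Statist.*
- Benjamini, Hochberg (1995). Controlling the false discovery rate. *JRSS B.*
- Bousquet, Hanneke, Moran, Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT.*
- Cooper et al. (2026). Extractable memorization from first principles. arXiv:2607.12649.
- Cuff (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory.*
- Even et al. (2026). Causal evaluation of membership inference attacks. arXiv:2602.02819.
- Fan (1953). Minimax theorems. *PNAS.*
- Gao, Roquain (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.
- Genovese, Wasserman (2006). Exceedance control of the false discovery proportion. *JASA.*
- Jin, Candès (2023). Selection by prediction with conformal p-values. *JMLR.*
- Kong, Roy Chowdhury, Chaudhuri (2023). Can membership inferencing be refuted? arXiv:2303.03648.
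- Littlestone, Warmuth (1986). Relating data compression and learnability. Technical report.
- Liu, Zeng, Huang, Wei (2025). Provable training data identification for large language models. arXiv:2510.09717.
- Mangaokar et al. (2025). What really is a member? Discrediting membership inference via poisoning. arXiv:2506.06003.
- Marandon, Lei, Mary, Roquain (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.*
- Mary, Roquain (2022). Semi-supervised multiple testing. *Electron. J. Stat.*
- Nie, Wu (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
- Niu, Ge, Huang (2026). A statistical framework for training data auditing of large language models. arXiv:2611.26264.
- Satterthwaite, Sonnenschein (1981). Strategy-proof allocation mechanisms at differentiable points. *Rev. Econ. Stud.*
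- Solari, Goeman (2017). Minimally adaptive BH. *Biom. J.*
- Wahdany, Jagielski, Dziedzic, Boenisch (2026). Curation leaks. arXiv:2603.00811.
- Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory.*
- Zhang, Das, Kamath, Tramèr (2024). Membership inference attacks cannot prove that a model was trained on your data. arXiv:2409.19798.

## A Proofs

### A.1 Auxiliary Lemmas

We use two standard facts.

*The Donsker–Varadhan formula.* Apply it to $\nu(u)\,du$ together with an atom of mass $\pi_\nu$ at an extra point. It gives
$$H(\nu)=\sup_\varphi\Big\{\int\varphi\nu-\log\Big(1+\int e^\varphi\Big)\Big\},\tag{4}$$
where $\varphi$ may range over either the continuous or the bounded measurable functions on $[0,1]$. Hence $H$ is convex, and lower semicontinuous under weak convergence of measures.

*The minimax theorem (Fan, 1953).* Let $\mathcal W$ be compact and convex, and let $\mathcal N$ be convex. If $f$ is affine in each argument and continuous in the first, then $\min_{\mathcal W}\sup_{\mathcal N}f=\sup_{\mathcal N}\min_{\mathcal W}f$.

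For a fixed pair $(A,\ell)$, let $\theta_{A,\ell}$ be the model that this decision would produce. Put
$$U_i=F_\theta(T_i),\qquad U_j^{A,\ell}=F_{\theta_{A,\ell}}\big(T(X_{n+j};\theta_{A,\ell})\big).$$

**Lemma A.1.** *The variables $U_1,\dots,U_n$ are i.i.d. uniform. Almost surely, replacing every $T_i$ by $U_i$ leaves the p-values unchanged. For each fixed $(A,\ell)$, the variables $(U_j^{A,\ell})_{j\notin A}$ are i.i.d. uniform and independent of $U_1,\dots,U_n$.*

*Proof.* Given the candidates and $\omega$, the model is fixed and $U_1,\dots,U_n$ are i.i.d. uniform. They are therefore independent of the candidates and $\omega$, which determine every $U_j^{A,\ell}$. They also almost surely differ from every $U_{n+j}$, so all comparisons are preserved. Finally, $\theta_{A,\ell}$ is independent of the candidates outside $A$. ∎

Let $\lambda,\mu$ be atomless laws on $\mathbb R$. Let $\nu\ge0$ satisfy $\nu\,d\lambda\le d\mu$ and $\pi_\nu:=1-\int\nu\,d\lambda>0$. The *two-group law* $Q$ has i.i.d. calibration scores from $\lambda$ and, independently, i.i.d. candidate pairs with
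$$Q(M_j=0,T_{n+j}\in dt)=\nu\,d\lambda,\qquad Q(M_j=1,T_{n+j}\in dt)=d\mu-\nu\,d\lambda.$$
Set $\xi_j=\log\pi_\nu$ if $M_j=1$, and $\xi_j=\log\nu(T_{n+j})$ otherwise. If $\lambda$ is uniform on $[0,1]$ and $\mu$ has density $g$, we write $Q_{\nu,g}$. Its score law is $\Pr_g$, and $\mathbb E\xi_j=H(\nu)$.

**Lemma A.2 (Simulation by curation).**

*(a) If $\nu\le1$, a filter pipeline produces labels and scores with law exactly $Q$.*

*(b) For any $L\ge1$ and $\zeta\in(0,1)$, a pipeline with $L$ messages produces labels and scores whose total variation distance from $Q$ is at most*
$$2\sqrt\zeta+Q\Big(\sum_j\xi_j>\log(\zeta L)\Big).$$

*(c) If $H(\nu)<c$, every sequence of $c$-robust procedures has $\mathrm{FIR}\le\alpha+o(1)$ under $Q_{\nu,g}$ as $m\to\infty$.*

*Proof.* (a) An item consists of independent variables $Z\sim\lambda$, $Y\sim(\mu-\nu\lambda)/\pi_\nu$ and $O\sim\mathrm{Unif}[0,1]$. Keep the item if $O>\nu(Z)$. The model stores its training set. An item's score is $Y$ if it is stored and $Z$ otherwise.

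(b) Take an integer $N\ge4^m/\zeta$. An item now consists of the following independent variables: a uniform $I\in\mathbb Z_N$, a variable $Y$ as in (a), and one variable $Z_e\sim\lambda$ for each *key* $e\in[L]\times\mathbb Z_N$. We index the coordinates of candidate $j$ by $j$. The model stores the training set and the key
$$e(A,\ell)=\Big(\ell,\sum_{j\in A}I_j\Big).$$
A stored item scores $Y$, and any other item scores $Z_{e(A,\ell)}$. This learner uses only the unordered training set and the message.

The curator chooses $(A,\ell)$ with probability $W_{A,\ell}/W$, where
$$W_{A,\ell}=\frac{\pi_\nu^{|A|}}L\prod_{j\notin A}\nu\big(Z_{j,e(A,\ell)}\big),\qquad W=\sum_{A,\ell}W_{A,\ell}.$$
The terms with $A=[m]$ ensure that $W>0$.

Two distinct subsets have the same sum with probability $1/N$. Hence all keys are distinct with probability at least $1-\zeta$. Condition on values of the $I_j$ for which this holds. The weights $W_{A,\ell}$ are then independent, and $\mathbb EW=1$.

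Take as reference measure the law of the remaining coordinates times counting measure on decisions. The actual joint law has density $W_{A,\ell}/W$. Compare it with the *planted* law, which has density $W_{A,\ell}$. Under the planted law, the labels are i.i.d. Bernoulli$(\pi_\nu)$, and the non-member scores are i.i.d. with law proportional to $\nu\,d\lambda$. The $Y_j$ and the calibration items keep their original independent laws. The planted labels and scores therefore have law $Q$. The total variation distance between the two joint laws is $\frac12\mathbb E|W-1|$.

Write $W=W'+W''$, where $W'$ collects the weights that are at most $\zeta$. Independence gives $\mathrm{Var}(W')\le\zeta\,\mathbb EW=\zeta$. Also, $\mathbb EW''$ is the planted probability that the chosen weight exceeds $\zeta$, which is $Q(\sum_j\xi_j>\log(\zeta L))$. Thus
$$\tfrac12\mathbb E|W-1|\le\tfrac12\sqrt\zeta+\mathbb EW''.$$
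Adding the probability $\zeta$ of a key collision proves (b).

(c) Apply (b) with $L=\lfloor e^{cm}\rfloor$ and $\zeta=1/m$. The distance tends to zero by the law of large numbers, and $0\le\mathrm{FIP}\le1$. ∎

**Lemma A.3.** *Let $r\in(0,1]$ and $\beta=r^{-1}\inf\{\int w\nu:0\le w\le1,\ \int wg=r\}$. Under $Q_{\nu,g}$, every procedure has*
$$\mathrm{FIR}\ge\beta\Pr\nolimits_g(|\mathcal S|\ge rm)-\frac1{r\sqrt m}.$$

*Proof.* Put $\rho=\nu/g$ and $\rho_j=\rho(T_{n+j})\in[0,1]$. Given the scores and $\mathcal S$, the expected FIP is the average of $\rho_j$ over $\mathcal S$. Let $q\in[0,1]$ be an $r$-quantile of $\rho_1$. When $|\mathcal S|\ge rm$, this average is at least
$$\beta_m=q-\frac1{rm}\sum_{j=1}^m(q-\rho_j)_+.$$
Choose $w$ equal to $1$ on $\{\rho<q\}$, to $0$ on $\{\rho>q\}$, and constant on $\{\rho=q\}$, with $\int wg=r$. Then $\mathbb E\beta_m=r^{-1}\int w\nu\ge\beta$. The standard deviation of $\beta_m$ is at most $1/(r\sqrt m)$, which gives the claim. ∎

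The last lemma is known (Mary & Roquain, 2022; Marandon et al., 2024). We include its short proof.

**Lemma A.4.** *Fix all candidate scores except $T_{n+j}$. If $T_1,\dots,T_n,T_{n+j}$ are i.i.d. and continuous, then BH satisfies $\mathbb E[\mathbf 1\{j\in\mathcal S\}/|\mathcal S|]\le\alpha/m$. Equality holds if $\alpha(n+1)/m$ is an integer.*

*Proof.* Condition on the unordered set of these $n+1$ scores. Put $p'_j=0$. For $i\ne j$, let $p'_i$ be the fraction of this set that is at most $T_{n+i}$. The number $R'\ge1$ of BH selections from $p'$ is then fixed.

For each $i$, either $p'_i=p_i$ or both are at most $p_j$. The counts of $p$ and $p'$ up to any threshold $t\ge p_j$ therefore agree. It follows that $j\in\mathcal S$ exactly when $p_j\le\alpha R'/m$, and in that case $|\mathcal S|=R'$. Since $(n+1)p_j$ is conditionally uniform on $[n+1]$, the conditional expectation is $\lfloor\alpha R'(n+1)/m\rfloor/((n+1)R')$. ∎

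### A.2 The proof of Proposition 3.1

Apply Lemma A.2(a) to $Q_{\nu,g}$ with $\nu=\mathbf 1_{[0,1-\varepsilon]}$ and $g=\nu/(1-\varepsilon)$. With probability tending to one, all p-values are at most $1-\varepsilon/2$. Since $(1+1/s)(1-\varepsilon/2)^{1/s}\to0$ as $s\to0$, the JKBB density estimate tends to zero in probability. Once its absolute value is at most $\alpha$, PTDI selects every candidate. Its FIP therefore tends in probability to $1-\varepsilon$. ∎

### A.3 The proof of Theorem 3.2

Condition on $U_1,\dots,U_n$. On the $U$-scale, bin $b$ is an interval made of $n_b$ consecutive spacings. Let $D_b$ be its length. Unconditionally, $D_b\sim\mathrm{Beta}(n_b,n+1-n_b)$.

Fix counts $v_1,\dots,v_B\ge0$ with $v_0=m-\sum_bv_b\ge0$. If $V=v$, then some decision with $|A|=v_0$ places exactly $v_b$ of the variables $(U_j^{A,\ell})_{j\notin A}$ in each bin $b$. By Lemma A.1 and a union bound,
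$$\Pr(V=v\mid U_1,\dots,U_n)\le L\,\frac{m!}{v_0!\cdots v_B!}\prod_{b=1}^BD_b^{v_b}\le e^{m(c-H_D(v/m))}.$$
The last step bounds the multinomial coefficient by $\prod_{b=0}^B(m/v_b)^{v_b}$.

There are at most $(m+1)^B$ vectors $v$, so $H_D(V/m)\le c+\eta$ with probability at least $1-\delta$. Also, $D_b\le d_b$ for all $b$ with probability at least $1-\delta$, and then $H_d\le H_D$. Hence $\Pr(V/m\in\mathcal C)\ge1-2\delta$.

On this event, if $R\ge1$, the expected FIP over the sampling in Step 4 is $\sum_bw_bV_b/R$. By (1), it is at most $\alpha-2\delta$. The complementary event contributes at most $2\delta$. ∎

### A.4 The proof of Theorem 4.1

**Part (i).** Choose a feasible $w$ in (3) with $\int wg>r$. Since $\alpha>\alpha_{\rm crit}$, some weight function satisfies the constraint strictly. As $\Phi$ is convex, mixing in a little of that function gives
$$\int wg>r,\qquad\Phi(w)<\alpha\int wg.\tag{5}$$
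Both functionals of $w$ are $1$-Lipschitz in $L^1(g\,du)$, so we may take $w$ continuous. Put $w_b=w(b/B)$. We show that this vector satisfies (1) with probability tending to one.

First, $\delta\to0$ and $\eta\to0$. For fixed $\varepsilon>0$ and large $n$, the Chernoff bound gives a constant $C_\varepsilon>0$ with
$$\Pr\Big(D_b>\frac{1+\varepsilon}B\Big)\le\Pr\Big(\mathrm{Bin}\big(n,\tfrac{1+\varepsilon}B\big)\le\frac{n+1}B\Big)\le e^{-C_\varepsilon n/B}.$$
Since $B\log B=o(n)$, this is eventually below $\delta/B$. Thus $\max_bBd_b\le1+o(1)$.

Next, consider the measure with mass $k_b$ at $b/B$. By the Glivenko–Cantelli theorem for both samples, it converges weakly to $g\,du$ in probability. By passing to almost surely convergent subsequences, it suffices to treat a deterministic sequence with this limit. In particular, $\sum_bw_bk_b\to\int wg$.

Let $x$ maximize $\sum_bw_bx_b$ over $\mathcal C$, and let $\nu_m$ equal $Bx_b$ on $((b-1)/B,b/B]$. Then
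$$H(\nu_m)=H_d(x)+\sum_bx_b\log(Bd_b)\le c+o(1).$$
Every subsequence of $\nu_m\,du$ has a weakly convergent further subsequence. Its limit has a density $\nu\le g$, because $x_b\le k_b$. Lower semicontinuity gives $H(\nu)\le c$. Hence
$$\limsup\ \max_{x\in\mathcal C}\sum_bw_bx_b\le\Phi(w).$$
By (5), the vector $(w_b)$ is eventually feasible. Therefore $\liminf\lfloor R\rfloor/m\ge\int wg>r$.

**Part (ii).** We may assume $r\le1$. The set $\mathcal W=\{w:0\le w\le1,\ \int wg\ge r\}$ is convex and weak-star compact in $L^\infty$. Let $f(w,\nu)=\int w(\nu-\alpha g)$.

Since $r>r^*(\alpha)$, we have $\sup_{\nu\in\mathcal N}f(w,\nu)>0$ for every $w\in\mathcal W$. This supremum is lower semicontinuous in $w$, so its minimum is positive. The minimax theorem gives one $\nu_0\in\mathcal N$ and an $\varepsilon\in(0,1)$ with $f(w,\nu_0)\ge2\varepsilon$ for all $w\in\mathcal W$.

The function $\nu_1=\frac12\min(g,1)$ has $H(\nu_1)<0$. Therefore $\nu=(1-\varepsilon)\nu_0+\varepsilon\nu_1$ satisfies $H(\nu)<c$ and $\pi_\nu>0$. It also satisfies $f(w,\nu)\ge\varepsilon$ on $\mathcal W$, so $\beta\ge\alpha+\varepsilon$ in Lemma A.3. Combining that lemma with Lemma A.2(c) yields
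$$\limsup\Pr\nolimits_g(|\mathcal S|\ge rm)\le\frac\alpha{\alpha+\varepsilon}<1.\qquad∎$$

### A.5 The proof of Corollary 4.2

For the first claim, choose $\alpha'\in(\alpha,1)$ with $H(\alpha'g)=\alpha'\mathrm{KL}(g)-h(\alpha')<c$. Under $Q_{\alpha'g,g}$, the labels are independent of the scores. Thus $\mathrm{FIR}=\alpha'\Pr_g(\mathcal S\ne\varnothing)$, and Lemma A.2(c) bounds the limiting probability by $\alpha/\alpha'$.

For the second claim, put $s=2\alpha/(1-\alpha)$, $\varphi=\min\{K,\log(1+sg)\}$ and $w=\varphi/K$. By (4), $K\Phi(w)\le c+\log(2+s)$. As $K\to\infty$, the quantity $K\int wg$ increases to a limit of at least $\mathrm{KL}(g)+\log s$. Finally,
$$\log(2+s)-\alpha\log s=h(\alpha)+(1-\alpha)\log2.$$
The hypothesis therefore gives $\Phi(w)<\alpha\int wg$ for large $K$. ∎

### A.6 The proof of Proposition 4.3

No $\nu\in\mathcal N$ satisfies $\nu\ge qg$ almost everywhere, since this would imply $\alpha_{\rm crit}\ge q$.

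*Existence.* For $\kappa\ge1$, consider $\tau+\int\min\{g,[qg]_\tau^{\kappa\tau}\}$. It is jointly continuous, non-decreasing in $\kappa$ and strictly increasing in $\tau$. It equals $0$ at $\tau=0$ and exceeds $1$ at $\tau=1$. It therefore equals $1$ at a unique $\tau(\kappa)$, which is continuous and non-increasing. The integral is at most $\tau+q$, so $\tau(\kappa)\ge(1-q)/2$.

Along this path, $H(\nu)$ is continuous by bounded convergence, and it is negative at $\kappa=1$. As $\kappa\to\infty$, $\nu$ converges in $L^1$ to a function $\nu_\infty\ge qg$, so $H(\nu_\infty)>c$. Lower semicontinuity and the intermediate value theorem give $\kappa>1$ with $H(\nu)=c$.

*Optimality.* We work on $\{g>0\}$. The set $E=\{qg>\kappa\tau\}$ has positive measure, since otherwise $\nu\ge qg$. On $E$, we have $\nu<qg$ and $w=1$. On $\{qg<\tau\}$, we have $\nu>qg$ and $w=0$. Elsewhere $\nu=qg$. In particular, $\alpha<q$.

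Note that $\nu=\min\{g,\tau\kappa^w\}$. For $\nu'\in\mathcal N$, the tangent inequality for $x\log x$ gives
$$0\ge H(\nu')-H(\nu)\ge\int(\nu'-\nu)\log\frac\nu\tau\ge\log\kappa\int(\nu'-\nu)w.$$
The last step holds because $\nu<\tau\kappa^w$ only where $\nu=g\ge\nu'$. Hence $\Phi(w)=\int w\nu$, and $w$ is feasible. For any feasible $w'$,
$$0\ge\int(w'-w)(\nu-\alpha g)=\int(w'-w)(\nu-qg)+(q-\alpha)\int(w'-w)g.$$
The first integrand on the right is non-negative. Thus $\int w'g\le\int wg$.

*Uniqueness.* Equality forces $w'=w$ on $\{\nu\ne qg\}$, and it forces $\int w'\nu=\Phi(w')$. Let $\psi$ be bounded and supported on $\{qg\ge\tau\}$, with $\int\psi w<0$. On that set, $\tau\le\nu\le qg$. The derivative of $H(\nu+s\psi)$ at $s=0$ is $\log\kappa\int\psi w<0$. Hence $\nu+s\psi\in\mathcal N$ for small $s>0$, and so $\int\psi w'\le0$. It follows that $w'$ is a multiple of $w$ on $\{qg\ge\tau\}$. The multiple is $1$, since both functions equal $1$ on $E$.

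Finally, $qg<\kappa\tau$ on a set of positive measure. Otherwise $\nu$ would be the constant $1-\tau$, for which $H(\nu)<0$. If $g$ is continuous, it follows that $\tau<qg<\kappa\tau$ on an interval. ∎

### A.7 The proof of Theorem 4.4

*Attainability.* Let $K$ be the number of candidates with $p_j=1/(n+1)$, and let $V$ be the number of non-members among them. Put $D=\min_{i\le n}U_i$ and $z=n/\log n>1$. For any pipeline, summing over decisions and using Lemma A.1 gives
$$\mathbb E[z^V\mid D]\le L\sum_{A\subseteq[m]}\big(1+(z-1)D\big)^{m-|A|}=L\big(2+(z-1)D\big)^m.$$
Apply Jensen's inequality twice, with $\mathbb ED=1/(n+1)$, to obtain
$$\mathbb EV\le\bar v:=\frac{m\,(c+\log(2+z/n))}{\log z}=(1+o(1))\frac{m(c+\log2)}{\log n}.$$
Return these $K$ candidates with probability $\min\{1,\alpha K/\bar v\}$, and otherwise return nothing. Then $\mathrm{FIR}\le\alpha\,\mathbb EV/\bar v\le\alpha$, so this procedure is $c$-robust.

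Under perfect memorization, the $K$ candidates include every member. Since $\pi m\to\infty$, the number of members is $(1+o_P(1))\pi m$. The power is therefore at least $\min\{1,a\}-o(1)$.

*Converse.* Fix $0<\rho<\alpha/a$, so that $\rho<1/2$, and put $t=1/(n\log n)$. Define a two-group law $Q$ by the following Lebesgue densities.

| | on $[-1,0]$ | on $[0,1]$ |
|---|---|---|
| calibration law $\lambda$ | $t$ | $1-t$ |
| candidate law $\mu$ | $\pi$ | $1-\pi$ |
| non-member part $\nu\,d\lambda$ | $\rho\pi$ | $(1-\pi)/2$ |

Since $\pi$ has order $1/\log n$, we have $\pi_\nu\to1/2$ and
$$\mathbb E\xi_1=\rho\pi\log\frac{\rho\pi}t-\log2+o(1)\longrightarrow\frac{\rho a}\alpha(c+\log2)-\log2<c.$$
Moreover, $\mathrm{Var}(\xi_1)=O(1+\pi\log^2n)=O(\log n)=o(m)$. Apply Lemma A.2(b) with $L=\lfloor e^{cm}\rfloor$ and $\zeta=1/m$. By Chebyshev's inequality, the distance tends to zero. Hence $\mathrm{FIR}\le\alpha+o(1)$ under $Q$, uniformly over $c$-robust procedures.

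Given the scores, each candidate is a non-member under $Q$ with probability at least $\rho$. Thus $Q(\mathcal S\ne\varnothing)\le\alpha/\rho+o(1)$. The score laws under $Q$ and under perfect memorization differ only in the calibration sample, by at most $nt\to0$ in total variation. Power is at most the probability of a nonempty list, so it is at most $\alpha/\rho+o(1)$. Let $\rho\uparrow\alpha/a$. ∎

### A.8 The proof of Theorem 5.1

Fix $j$, the seed and all other candidates. By non-bossiness, every value of $X_{n+j}$ that is left out yields the same decision. These values therefore yield one model $\theta_j$, which depends on neither $X_{n+j}$ nor the calibration samples. If there is no such value, $j$ contributes nothing to the FIR.

Let $\mathcal S^{(j)}$ be the BH set when all scores are computed from $\theta_j$. On $\{M_j=0\}$, we have $\mathcal S=\mathcal S^{(j)}$. Conditionally, Lemma A.4 gives
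$$\mathbb E\,\frac{\mathbf 1\{M_j=0,\,j\in\mathcal S\}}{|\mathcal S|}\le\mathbb E\,\frac{\mathbf 1\{j\in\mathcal S^{(j)}\}}{|\mathcal S^{(j)}|}\le\frac\alpha m.$$
Average over the conditioning and sum over $j$. ∎

### A.9 The proof of Theorem 5.2

Let $\mathcal S$ be the BH set, and let the subscript $0$ refer to i.i.d. uniform scores. For the filter that keeps nothing, validity and Lemma A.4 give
$$\Pr\nolimits_0(\mathcal S'\ne\varnothing)\le\alpha=\Pr\nolimits_0(\mathcal S\ne\varnothing).$$
Since $|\mathcal S'|\ge|\mathcal S|$, the two sets are almost surely both empty or both nonempty.

Now use Lemma A.2(a) with $\nu=\mathbf 1_{[0,1-\varepsilon]}$ and $g(u)=\nu(u)+2\varepsilon(1-u)$. The contribution of $j$ to $\mathrm{FIR}(\mathcal S)$ is the expectation in Lemma A.4, with $T_{n+j}$ uniform, restricted to $\{T_{n+j}\le1-\varepsilon\}$. A selected item has $p_j<1$. Selection with $T_{n+j}>1-\varepsilon$ therefore also requires a calibration score above $1-\varepsilon$, and so has probability at most $n\varepsilon^2$. Hence
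$$\mathrm{FIR}(\mathcal S)\ge\alpha-mn\varepsilon^2.$$

Put $\Delta_j=\mathbf 1\{j\in\mathcal S\}/|\mathcal S|-\mathbf 1\{j\in\mathcal S'\}/|\mathcal S'|$. The score law is absolutely continuous with respect to $\Pr_0$, so the two sets are still empty together. Thus $\mathrm{FIP}(\mathcal S')-\mathrm{FIP}(\mathcal S)=\sum_jM_j\Delta_j$. The member sub-density is $2\varepsilon(1-u)$, and $g$ is within $\varepsilon$ of uniform in total variation. With $n$ and $m$ fixed, this gives
$$\mathrm{FIR}(\mathcal S')-\mathrm{FIR}(\mathcal S)=2\varepsilon\,\mathbb E_0\Big[\sum_j(1-T_{n+j})\Delta_j\Big]+O(\varepsilon^2).$$
The left side is at most $mn\varepsilon^2$. Letting $\varepsilon\downarrow0$ shows that the expectation on the right is at most zero.

When the sets are nonempty, the sum equals the mean score in $\mathcal S'$ minus the mean score in $\mathcal S$. BH selects the lowest scores, the scores are distinct, and $|\mathcal S'|\ge|\mathcal S|$. This difference is therefore non-negative, and it vanishes only if $\mathcal S'=\mathcal S$. Hence $\mathcal S'=\mathcal S$ almost surely under $\Pr_0$. Every strict ordering has positive probability under $\Pr_0$, which gives the last claim. ∎

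### A.10 The proof of Proposition 5.3

Apply Lemma A.2(a) with $\nu=\min(g,1)$, and Lemma A.3 with $r=G(t)$. The ratio $\nu/g$ is non-decreasing on $\{g>0\}$, so $w=\mathbf 1_{[0,t]}$ attains the infimum that defines $\beta$. Since $\nu=1$ on $[0,t]$, we obtain $\beta=t/G(t)$. ∎
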